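# Angular Gaussian and Cauchy estimation: a conditional limit on breakdown in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The angular Gaussian maximum likelihood estimate in dimension $d=q+1$ ceases to exist when a linear subspace of dimension $k$ carries more than the fraction $k/d$ of the data. We show that, unless NP = RP, no equivariant polynomial-time estimator raises this threshold by a factor $d^\delta$ for all large $d$, where $\delta>0$ is fixed and $k\le d^{1-\delta}$. The result concerns worst-case samples of polynomial size in general position. It applies to estimators whose bias, on a logarithmic scale, is polynomial in the bit length of the clean data and of the directions of contamination. For such estimators the breakdown point $1/(q+1)$ has the best possible exponent, whereas exponential time allows nearly $1/2$. The proof rests on the hardness of finding the only sparse direction of a real linear subspace.

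*AMS subject classifications:* 62F35; 62H11; 62H12; 68Q17

*Keywords:* Angular Gaussian; Multivariate Cauchy; Breakdown point; Equivariance; NP-hardness; Lossless condensers

## 1. Introduction

The angular Gaussian maximum likelihood estimate (MLE), also known as Tyler's estimator [20], is used in directional and shape analysis and for fitting multivariate Cauchy distributions. Auderset, Mazza and Ruh [1] determined when it exists, for real and complex data. It exists and is unique if every non-trivial projective subspace $V$ has mass below $(\dim V+1)/(q+1)$, and it does not exist if some $V$ exceeds this threshold. They deduced that its breakdown point is at most $1/(q+1)$.

Breakdown points of this order are typical of M-estimators (Maronna [15], Dümbgen and Tyler [9]). Other affine equivariant estimators come close to $1/2$ (Davies [5]), but Bernholt [3] showed that several of them are NP-hard to compute. This does not exclude some further estimator that is equivariant, robust and fast. Hardt and Moitra [13] met the thresholds of [1] in subspace recovery. They found subspaces above the threshold in polynomial time, and proved hardness below it under the Small Set Expansion Hypothesis. Their hard subspaces hold a small fraction of the data, whereas our argument needs one that holds nearly all of it.

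We prove a lower bound for all polynomial-time equivariant estimators that satisfy a mild quantitative bound on their bias. Unless NP = RP, none of them improves a threshold of [1] by a fixed power of the dimension on worst-case samples of polynomial size (Theorem 1, Section 3).

The closest work in complexity theory is that of Hair and Sahai [12]. They proved that the smallest support size of a non-zero vector in a subspace of $\mathbb R^N$ is NP-hard to approximate within $N^{1-\varepsilon}$. Song had obtained this factor for the binary nearest codeword problem (see [10]). Such a gap is not enough here. For the clean data to be in general position, we need a subspace with *one* very sparse direction and no other even moderately sparse one. Theorem 3 provides it. Uniqueness promises for lattices and for codes over finite fields are studied by Kudria and Luo [14].

Signed tables on the planes, lines and points of a grid, matched through a lossless condenser, are the basic scheme of [12], and signed tables go back to [8]. We add an exact decomposition of sparse tables (Theorem 2), which can be iterated without losing uniqueness.

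Section 2 fixes the notion of robustness. Sections 4 and 5 treat sparse signed measures, and Section 6 constructs the subspace. The main result is proved in Sections 7 and 8.

## 2. Contamination of angular Gaussian and Cauchy samples

Let $\mathbb F=\mathbb R$ or $\mathbb C$ and $d=q+1$. In the complex case, "integer" and "rational" refer to real and imaginary parts. We write $\log$ for the logarithm to base 2.

A *sample* is a list of $n$ non-zero rational vectors of $\mathbb F^d$. An *estimator* $T$, possibly randomized, assigns to a sample a positive definite self-adjoint matrix, defined up to a positive factor, or reports failure. It is *polynomial-time* if it computes a rational output in time polynomial in the bit length of the sample. It is *equivariant* if $T(gX)$ has the law of $gT(X)g^*$ for every rational matrix $g$ with $\det g>0$.

This includes the $\mathrm{SL}(d,\mathbb F)$-equivariant estimators that depend only on the axes of the data, such as the MLE [1, Appendix A]. We also allow $T$ to use the lengths of the vectors.

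Let $\operatorname{cond}\theta$ be the ratio of the extreme eigenvalues of $\theta$. Up to a factor polynomial in $d$, $\log\operatorname{cond}\theta$ is the distance from $\theta$ to the identity in the parameter space of [1].

Call a sample $Z=(z_1,\dots,z_n)$ *clean* if its vectors are integer, any $d$ of them are linearly independent, and any $d+1$ are affinely independent. A *$(k,\alpha)$-contamination* of $Z$ is a sample $Y$ given by

$$Y_i=z_i+\Lambda y_i\quad(i\in I),\qquad Y_i=z_i\quad(i\notin I).\tag{1}$$

Here $|I|\le\alpha n$ and $\Lambda$ is a positive integer. The $y_i$ are integer vectors in a common $k$-dimensional subspace, and any $k$ or fewer of them are linearly independent. As $\Lambda\to\infty$, the outlying axes thus tend to points in general position in a projective subspace of dimension $k-1$. Let $b$ be the total bit length of the $z_i$ and $y_i$. It does not involve $\Lambda$.

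Let $n,k,\alpha$ be functions of $d$. We say that $T$ *resists $(k,\alpha)$* if there is a constant $C$ such that, for all large $d$,

$$\Pr\Big[\log\operatorname{cond}\big(g^{-1}\,T(gY)\,(g^*)^{-1}\big)\le b^C\Big]\ge\frac23\tag{2}$$

for every $(k,\alpha)$-contamination $Y$ of a clean sample with $\Lambda\ge2^{b^C}$, and every rational $g$ with $\det g>0$. For an equivariant estimator it suffices to take $g$ to be the identity. Keeping $g$ in (2) also covers numerical approximations of equivariant estimators.

We say that $T$ *resists the fraction $\alpha$* if (2) holds for every sample $Y$ obtained by replacing at most $\alpha n$ vectors of a clean sample $Z$ arbitrarily, where $b$ is now the bit length of $Z$. This implies resistance to $(k,\alpha)$ for every $k$.

**Remark 1.** A replacement breakdown point above $\alpha$ means that the bias is bounded by some function of $Z$. Our only addition is a bound on that function, which still permits condition numbers as large as $2^{b^C}$. We claim nothing about estimators whose bias is finite but exceeds every bound of this form.

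## 3. Polynomial-time estimates, main result

**Theorem 1.** *Let $\mathbb F=\mathbb R$ or $\mathbb C$, and let $n,k$ be integer functions of $d$ with $1\le k<d<n\le d^{O(1)}$.*

1. *Let $\delta>0$ be fixed and $k\le d^{1-\delta}$. If a polynomial-time estimator resists $(k,\;d^{\delta}k/d)$, then* NP = RP.
2. *Let $n>2d$. The MLE resists $(k,\alpha)$ if $\alpha<k/d-k/n$, and does not if $\lfloor\alpha n\rfloor>nk/d$. For real data, the positive statement also holds for a polynomial-time approximation of the MLE.*
3. *Given $0\le\alpha\le1/2-d/n$, there is a randomized equivariant estimator, depending only on the axes, that resists the fraction $\alpha$. Its running time is $2^{O(\alpha d)}$ times a polynomial in the input length.*

We point out some consequences, assuming NP ≠ RP and $n\ge4d$.

- In polynomial time one can resist the fraction $c\log d/d$ for every constant $c$, but not the fraction $d^{-1+\delta}$ for any $\delta>0$. So the bound $1/(q+1)$ of [1] can be improved by a logarithm, but not by a power of $q$.
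- The obstruction is computational. For large $n/d$, exponential time suffices to resist almost one half.
- Every fraction $d^{-1+o(1)}$ can be resisted in time $2^{d^{o(1)}}$ times a polynomial. Hence an NP-hardness proof for a factor $d^{o(1)}$ would put NP in randomized subexponential time.
- Part 1 applies to the scatter part of any affine equivariant estimator of location and scatter on $\mathbb F^q$, by taking $d=q$. Thus the obstruction persists for Cauchy data if projective equivariance is weakened to affine equivariance.

The clean samples in part 1 are worst-case samples in general position, as is usual for finite-sample breakdown points. If the clean data are a large Gaussian sample, a constant fraction of outliers can be handled in polynomial time [6].

## 4. Lossless families of linear maps

Let $\mathbb B$ be the field with two elements. In Sections 4–6 we fix $L=2^\lambda$ with a positive integer $\lambda$, and a number $\eta\le1/7$ whose inverse is a positive integer. We put $\kappa=\lceil(1+3\eta)\lambda\rceil$.

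A *measure* on a finite set is a real-valued function, of either sign. Its *atoms* are the elements of its support, and it is *$K$-sparse* if it has at most $K$ atoms. We write $\pi_*\mu$ for the image of $\mu$ under a map $\pi$.

A finite family of maps $(\pi_a)$ with a common domain is *$\varepsilon$-lossless* if the average of $|\pi_a(S)|$ is at least $(1-\varepsilon)|S|$ for every set $S$ with $|S|\le L$.

At least $2|\pi_a(S)|-|S|$ elements of $S$ are alone in their fibre. For an $\varepsilon$-lossless family, this is on average at least $(1-2\varepsilon)|S|$. In particular, if $\varepsilon<1/2$, *an $L$-sparse measure whose images all vanish is zero.*

**Lemma 1.** *For $r\ge2$ and $0<\varepsilon<1$, there is an $\varepsilon$-lossless family of $Q\le(2r\lambda/\varepsilon)^{1+1/\eta}$ linear maps $\mathbb B^r\to\mathbb B^{r'}$, with $r'\le(1+\eta)\lambda+\log Q$. It can be constructed in time polynomial in $r,\lambda,Q$.*

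**Proof.** We use a theorem of Guruswami, Umans and Vadhan [11, Theorem 3.3]. Let $E$ be an irreducible polynomial of degree $r$ over the field with $Q$ elements. For each $a$ in this field, map the polynomials $f$ of degree less than $r$ by

$$f\mapsto\big((f^{h^j}\bmod E)(a)\big)_{0\le j<m}.$$

The theorem states that for every set $S$ of at most $h^m$ polynomials, the sizes of the $Q$ images add up to at least $(Q-(r-1)(h-1)m)|S|$.

If $Q$ and $h$ are powers of two, these maps are $\mathbb B$-linear, as observed by Cheraghchi [4]. Restrict them to polynomials with coefficients in $\mathbb B$, and take

$$t=\lceil\log(r\lambda/\varepsilon)\rceil,\qquad h=2^{t/\eta},\qquad Q=2^th,\qquad m=\lceil\eta\lambda/t\rceil\le\lambda .$$

Then $h^m\ge L$, $rhm/Q\le\varepsilon$ and $m\log Q\le(1+\eta)\lambda+\log Q$. □

From now on we use Lemma 1 only when

$$\log Q\le\eta\lambda-1,\tag{3}$$

so that $r'+\log Q+1\le\kappa$. Condition (3) is checked in Section 6.

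The next lemma uses a grouping by common prefixes, as in [12].

**Lemma 2.** *If $(\pi_a)$ is $\varepsilon$-lossless, then the maps $(x_1,\dots,x_t)\mapsto(\pi_ax_1,\dots,\pi_ax_t)$ form a $2\lambda\varepsilon$-lossless family, for every $t$.*

**Proof.** Arrange a set $S$ of at most $L$ tuples in its tree of prefixes. At each node, order the children by their numbers of leaves $s_1\ge s_2\ge\cdots$. Call a child *lost* for $a$ if its last symbol has the same image under $\pi_a$ as that of an earlier child.

Among the first $j$ children, the average number lost is zero for $j=1$, and at most $\varepsilon j\le2\varepsilon(j-1)$ for $j\ge2$. By summation by parts, the lost children of this node have on average at most $2\varepsilon\sum_{j\ge2}s_j$ leaves.

A child other than the first has at most half of its parent's leaves, so each leaf lies below at most $\lambda$ such children. Hence on average at most $2\lambda\varepsilon|S|$ leaves lie below a lost child. The remaining tuples have distinct images. □

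**Lemma 3.** *Let $Q$ be given by Lemma 1 for $r=\kappa+B$, and assume* (3). *In expected polynomial time one can find $Q$ linear maps $\chi_a:\mathbb B^B\to\mathbb B^\kappa$ such that the maps $(s,w)\mapsto s+\chi_a(w)$ on $\mathbb B^\kappa\times\mathbb B^B$ form an $\varepsilon$-lossless family.*

**Proof.** Let $\pi_a$ be the maps of Lemma 1, and draw $\kappa$ uniform vectors of $\mathbb B^r$. The probability that their images fail to span the range of some $\pi_a$ is at most $Q2^{r'-\kappa}\le1/2$. Repeating if necessary, we obtain a subspace $G$ of dimension $\kappa$ with $\pi_a(G)=\pi_a(\mathbb B^r)$ for all $a$.

Choose a complement $G'$ of $G$, and linear maps $\chi_a:G'\to G$ with $\pi_a\chi_a=\pi_a$ on $G'$. Then $s+\chi_a(w)$ determines $\pi_a(s+w)$, so the new family is $\varepsilon$-lossless. □

## 5. Reconstruction of sparse measures

Let $A$ be a finite set. A *cell* is an element of $(A\cup\{*\})^3$. It is a *plane*, a *line* or a *point* if it has two stars, one star or none. A plane has *direction* $j$ if its $j$th entry is not a star. Two planes of different directions have one common line.

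A *cube* on $U=\mathbb B^\ell$ assigns a space $U_c=\mathbb B^{\ell_c}$ to each cell, with $U_{(*,*,*)}=U$. Whenever $c'$ arises from $c$ by filling stars, it has a linear *restriction* $u\mapsto u|_{c'}$ from $U_c$ to $U_{c'}$, and these maps are compatible with composition. We require the following for some $\varepsilon\le1/100$.

**(a)** For each cell and each of its stars, the $|A|$ restrictions that fill this star form an $\varepsilon$-lossless family.

**(b)** For any two coordinates of $u\in U$, there is a set of planes $P$ such that the maps $u\mapsto u|_P$ form an $\varepsilon$-lossless family, and both coordinates occur among the coordinates of each $u|_P$.

**(c)** Let $E\subset A^2$ with $|E|\ge(1-12\varepsilon)|A|^2$, and let $f''\in U_{(*,*,a'')}$. Let $f_a\in U_{(a,*,*)}$ and $f'_{a'}\in U_{(*,a',*)}$ be given for the $a$ and $a'$ occurring in $E$. Suppose that $f_a,f'_{a'},f''$ agree pairwise on their common lines for all $(a,a')\in E$. Then some $u\in U$ satisfies $u|_{(*,a',*)}=f'_{a'}$ for at least $3|A|/4$ values of $a'$.

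**Theorem 2.** *Given a cube, let $\mu_P$ be a $K$-sparse measure on $U_P$ for each plane $P$, where $3K\le L$. Suppose that any two planes of different directions induce the same measure on their common line. Then the $\mu_P$ are the images of a single $2K$-sparse measure on $U$.*

**Proof.** Consider first any non-zero family of $L$-sparse measures $\mu_P$ that is compatible in this sense. It induces a well-defined measure $\mu_p$ at each point $p$. Let $\mathcal P$ be the set of pairs $(p,x)$ with $\mu_p(x)\ne0$.

Let $n_j$ be the number of pairs consisting of an atom on a plane of direction $j$ and a point of that plane. Clearly $|\mathcal P|\le n_j$. Let $\mathcal P_j$ be the set of pairs $(p,x)$ such that exactly one atom on the plane of direction $j$ through $p$ restricts to $x$. Then $\mathcal P_j\subset\mathcal P$. By (a), the restrictions from a plane to its points form a $2\varepsilon$-lossless family, so

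$$|\mathcal P_j|\ge(1-4\varepsilon)n_j\ge(1-4\varepsilon)|\mathcal P|.$$

In particular $\mathcal P\neq\emptyset$, so $n_3>0$, and

$$|\mathcal P_1\cap\mathcal P_2\cap\mathcal P_3|\ge|\mathcal P_3|-8\varepsilon|\mathcal P|\ge(1-12\varepsilon)n_3 .$$

Hence some atom $f''$, on some plane $(*,*,a'')$, restricts to an element of $\mathcal P_1\cap\mathcal P_2\cap\mathcal P_3$ at the points $(a,a',a'')$ for all $(a,a')$ in a set $E$ of size at least $(1-12\varepsilon)|A|^2$. Let $\gamma\neq0$ be the mass of $f''$.

For $(a,a')\in E$, each of the planes $(a,*,*)$ and $(*,a',*)$ has exactly one atom with the same restriction as $f''$ to $(a,a',a'')$. Call these atoms $f_{aa'}$ and $f'_{aa'}$. Both have mass $\gamma$. The three atoms agree pairwise on common lines. Indeed, over the given element of $\mathcal P$, the measure on such a line has a single atom, which can be computed from either plane.

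The atom $f_{aa'}$ does not depend on $a'$. If also $(a,\tilde a)\in E$, then $f_{a\tilde a}$ agrees with $f''$ on the line $(a,*,a'')$, hence at the point $(a,a',a'')$, and therefore equals $f_{aa'}$. In the same way $f'_{aa'}$ does not depend on $a$.

Condition (c) now gives an element $u\in U$. Subtract from each $\mu_P$ the mass $\gamma$ at $u|_P$. The family remains compatible, and each plane gains at most one atom. At least $3|A|/4$ planes of direction 2 lose an atom. So the total number of atoms in direction 2 drops by at least $|A|/2$.

For the family in the theorem, this total is at most $K|A|$. Thus at most $2K$ successive subtractions are possible, and all measures remain $3K$-sparse throughout. The process can stop only at the zero family. □

We need two cubes. The first shortens long vectors quickly and is modelled on threefold products of codes [2]. The second brings their length down to almost $\lambda$.

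**Proposition 1.** *Provided* (3) *holds for the families used in the proof, the following cubes can be constructed in expected time polynomial in $\ell,\lambda,|A|$.*

1. *For $r\ge\kappa+2$, a cube with $\ell=r^3$ and $|A|\le(r\lambda)^{O(1/\eta)}$, whose plane and line spaces have dimension at most $r^2(\kappa+2)$.*
2. *For $B\ge1$, a cube with $\ell=\kappa+2+3B$ and $|A|\le(\ell\lambda)^{O(1/\eta)}$, whose plane and line spaces have dimension at most $\kappa+2+2B$.*

**Proof.** *Part 1.* Put $\varepsilon=1/(100r)$. Take an $\varepsilon/(2\lambda)$-lossless family on $\mathbb B^r$ from Lemma 1, and pad its outputs with zeros to length $\kappa$. For each member and each pair $(i,j)$, append the $i$th and $j$th input coordinates to the output. This gives maps $\pi_a:\mathbb B^r\to\mathbb B^{\kappa+2}$, indexed by a set $A$ of size $Qr^2$.

Let $U=\mathbb B^r\otimes\mathbb B^r\otimes\mathbb B^r$. Filling the $j$th star with $a$ applies $\pi_a$ to the $j$th factor. Condition (a) follows from Lemma 2. So does (b): use the planes of direction 1 whose pair $(i,j)$ consists of the first indices of the two coordinates.

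For (c), call $a$ *good* if $(a,a')\in E$ for all but a fraction $24\varepsilon$ of the $a'$. At least half of the $a$ are good. Losslessness applied to $\{0,x\}$ shows that a vector $x\neq0$ lies in at most a fraction $2\varepsilon$ of the kernels of the $\pi_a$. So there are good $a_1,\dots,a_t$, with $t\le r$, whose kernels intersect in zero. Choose linear maps $\psi_i$ with $\sum_i\psi_i\pi_{a_i}=\mathrm{id}$, and put

$$u=\sum_i(\psi_i\otimes\mathrm{id}\otimes\mathrm{id})f_{a_i}.$$

A fraction at least $1-24r\varepsilon>3/4$ of the $a'$ satisfy $(a_i,a')\in E$ for all $i$. For these,

$$u|_{(*,a',*)}=\sum_i(\psi_i\pi_{a_i}\otimes\mathrm{id}\otimes\mathrm{id})f'_{a'}=f'_{a'}.$$

*Part 2.* Put $\varepsilon=1/100$. For each map of Lemma 3 and each pair of positions among $\kappa+2$, insert zeros into the output at these positions. This gives maps $\chi_a:\mathbb B^B\to\mathbb B^{\kappa+2}$, $a\in A$.

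An element of $U_c$ consists of a vector $s\in\mathbb B^{\kappa+2}$ and a block $w_j\in\mathbb B^B$ for each star position $j$ of $c$. Filling the $j$th star with $a$ replaces $s$ by $s+\chi_a(w_j)$ and deletes $w_j$.

For a fixed pair of positions, these restrictions form an $\varepsilon$-lossless family. To see this, split a set according to the other blocks and those two coordinates of $s$, and apply Lemma 3 to each part. This proves (a). For (b), choose a direction whose block contains neither coordinate, and a pair of positions covering those of the two coordinates that belong to $s$.

For (c), fix $a$ such that $(a,a')\in E$ for at least $3|A|/4$ values of $a'$. Write $f''=(s'',w_1,w_2)$, let $w_3$ be the third block of $f_a$, and put

$$u=(s''+\chi_{a''}(w_3),\,w_1,\,w_2,\,w_3).$$

Then $u$ restricts to $f''$. For $(a,a')\in E$, the elements $f'_{a'}$ and $u|_{(*,a',*)}$ have the same third block and the same restriction to $(*,a',a'')$. Hence they are equal. □

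## 6. Subspaces with a single sparse direction

The *weight* of a vector is its number of non-zero coordinates. A *quadratic system of size $\nu$* consists of at most $\nu$ equations of degree at most two in at most $\nu$ unknowns over $\mathbb B$.

**Theorem 3.** *For every $0<\eta_0<1$ there is a constant $C_0$ such that, for every $C_1\ge C_0$, a randomized algorithm does the following in expected polynomial time. Given a quadratic system of sufficiently large size $\nu$ and an integer $N\in[\nu^{C_0},\nu^{C_1}]$, it returns an integer basis of a subspace $\mathcal C\subset\mathbb R^N$. If the system has exactly one solution, then*

1. *$\mathcal C$ contains a non-zero vector $v\in\{0,1\}^N$ of weight at most $N^{\eta_0}$, from which the solution can be read in polynomial time;*
2. *every vector of $\mathcal C$ outside $\mathbb Rv$ has weight greater than $N^{1-\eta_0}$.*

The subspace will be described by equations between measures. A *step* is a map of $\mathbb B^\ell$ of the form

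$$u\mapsto u+m(u)\,y,$$

where $y\in\mathbb B^\ell$ and $m$ is a monomial of degree at most two, possibly the constant 1. Adding one coordinate to another is a step, and so is erasing a coordinate. By Gaussian elimination, every linear map of $\mathbb B^\ell$ is a composition of $O(\ell^2)$ steps.

A *network of width $\ell$* consists of unknown measures $\mu_i$ on $\mathbb B^\ell$ and equations $\sigma_*\mu_i=\mu_j$, where $\sigma$ is a step and $i=j$ is allowed. Its *size* is the number of unknown measures and equations.

An equation for a composition of steps is expressed by adding the intermediate images as unknown measures. The equation $\sigma_*\mu=\mu$, with $\sigma$ an erasure, forces a coordinate to vanish on the atoms of $\mu$. This allows us to pad vectors with zeros.

A network is *$K$-rigid* if it has a solution $v$ consisting of unit point masses, and every solution consisting of $K$-sparse measures is a multiple of $v$.

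**Lemma 4.** *Let a network of width $\ell$ and a cube on $\mathbb B^\ell$ be given, with plane and line spaces of dimension at most $\ell'$. One can construct a network of width $\ell'$, larger by a factor $O(|A|^2\ell'^2)$, with the following property. If the old network is $K$-rigid and $K\le L/2$, the new one is $K/2$-rigid, and the old solution $v$ can be read from the new one.*

**Proof.** Replace each $\mu_i$ by measures $\mu_{i,c}$ on $U_c$, for all planes and lines $c$, padded to width $\ell'$. Require that the measure on each plane restrict to the measure on each of its lines.

For an old equation $\sigma_*\mu_i=\mu_j$ with $\sigma(u)=u+m(u)y$, take the planes $P$ given by (b) for the variables of $m$. Since these variables are coordinates of $u|_P$, there is a step $\sigma_P$ with $\sigma_P(u|_P)=\sigma(u)|_P$. Require $(\sigma_P)_*\mu_{i,P}=\mu_{j,P}$ for these planes.

The images of $v$ give a solution of the new network consisting of unit point masses. By (b), they display every coordinate of every atom of $v$.

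Conversely, take a solution consisting of $K/2$-sparse measures. By Theorem 2, the $\mu_{i,P}$ are the images of a $K$-sparse measure $\mu_i$. For each old equation, $\sigma_*\mu_i-\mu_j$ is $L$-sparse and its images under an $\varepsilon$-lossless family vanish. So it is zero, and $(\mu_i)$ is a multiple of $v$. All remaining unknowns are images of the $\mu_{i,P}$, which proves rigidity. □

**Proof of Theorem 3.** Choose $\eta\le\eta_0/7$, and let $L$ be the largest power of two with $L^{1+5\eta}\le N$. Then $\frac12C_0\log\nu-1\le\lambda\le C_1\log\nu$.

Start with one unknown measure $\mu$ on the pairs $(w,t)$, where $w$ is an assignment to the unknowns and $t\in\mathbb B$. For each polynomial $f$ of the system, and for $f=0$, require that $\mu$ equal its image under $(w,t)\mapsto(w,f(w))$. Each of these maps is a composition of $O(\nu^2)$ steps. Every atom of $\mu$ must then be of the form $(w,0)$, with $w$ a solution.

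This network has size $O(\nu^3)$ and width at most $\nu+1$. If the solution is unique, it is $L/2$-rigid. We reduce its width $\ell$ in two stages.

*First stage.* While $\ell>\lambda^{12}$, pad to width $r^3$ with $r=\lceil\ell^{1/3}\rceil$, and apply Lemma 4 with the first cube. The new width is

$$r^2(\kappa+2)=O(\ell^{3/4})\le\ell^{4/5},$$

and the size grows by a factor $\ell^{O(1/\eta)}$. The logarithms of the successive widths decrease geometrically. So this stage takes $O(\log\log\nu)$ rounds and multiplies the size by $\nu^{O(1/\eta)}$.

*Second stage.* While $e=\ell-\kappa-2$ exceeds 16, pad and apply Lemma 4 with the second cube and $B=\lceil e/3\rceil$. This replaces $e$ by $2B\le3e/4$. There are $O(\log\lambda)$ rounds, each multiplying the size by $\lambda^{O(1/\eta)}$. The total factor is $\nu^{o(1)}$.

For large $\nu$, the final size and every number $Q$ used are therefore at most $\nu^{c/\eta}$, where $c$ is an absolute constant. Take $C_0$ to be a sufficiently large multiple of $\eta^{-2}$. Then (3) holds throughout, and the final size is at most $L^\eta$.

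The final width is at most $\kappa+18$. The network is thus a homogeneous system of integer linear equations in at most $L^\eta2^{\kappa+18}\le N$ real unknowns. Let $\mathcal C$ be its solution space, padded with zero coordinates.

The vector $v$ has weight at most $L^\eta\le N^{\eta_0}$. After the $O(\log\log\nu)$ rounds, the network is $K$-rigid with

$$K\ge L/(\log\nu)^{O(1)}\ge L^{1-\eta}\ge N^{1-7\eta}\ge N^{1-\eta_0}.$$

A vector of $\mathcal C$ of weight at most $K$ consists of $K$-sparse measures, so it is a multiple of $v$. □

## 7. Hardness of exceeding the thresholds

**Proof of Theorem 1.** *Part 1.* Let $T$ be a polynomial-time estimator that resists $(k,\alpha)$, where $\alpha=d^\delta k/d$. Decreasing $\delta$, we may assume that $1/\delta$ is an integer.

Solvability of quadratic systems over $\mathbb B$ is NP-complete. By Valiant and Vazirani [21], adding random affine equations to a solvable system of size $\nu$ leaves exactly one solution with probability $\Omega(1/\nu)$. Solutions can be checked. It therefore suffices to find the solution of a uniquely solvable system in polynomial time, with probability bounded away from zero.

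Let $\nu$ be its size, which we may take to be large. Put $\eta_0=\delta/4$, take an integer $C_0$ from Theorem 3, and set

$$d=(4\nu^{C_0})^{1/\delta},\qquad N=\lfloor d/(2k)\rfloor,\qquad K=N^{1-\eta_0}.$$

Then $\nu^{C_0}\le d/(4k)\le N\le d$, so Theorem 3 provides $\mathcal C$ and the unknown vector $v$.

We may assume that we know $k$, $n$ and an index $c_0$ with $v_{c_0}=1$. Indeed, there are polynomially many possibilities, and we can try each of them with a polynomial time limit.

*The sample.* Let $D=\dim\mathcal C$, and let $p_1,\dots,p_N\in\mathbb Z^D$ be the rows of the basis matrix. There is a rational vector $\omega$, of polynomial bit length, with $v_c=\omega^*p_c$ for all $c$. Write $\mathbb R^d=\mathbb R^{D\times k}\oplus\mathbb R^{d-kD}$, and note that $d-kD\ge d/2$. Define linear maps $\iota:\mathbb R^k\to\mathbb R^d$ and $\varphi:\mathbb R^d\to\mathbb R^k$ by

$$\iota(y)=(p_{c_0}y^*,0),\qquad\varphi(M,\xi)=M^*\omega .$$

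Then $\varphi\iota=\mathrm{id}$. The map $\iota$ is known, and we shall recover $\varphi$.

Let $\rho$ be a power of two between $\ln(4n)/K$ and $2\ln(4n)/K$. For large $\nu$ we have $\rho\le1$. For $i=1,\dots,n$, form a set $S_i\subset\{1,\dots,N\}$ by including each index independently with probability $\rho$.

Choose vectors $t_{ic},u_i\in\mathbb Z^k$ and $\xi_i\in\mathbb Z^{d-kD}$ with independent entries, uniform in $\{1,\dots,2^{3n}\}$. Put

$$x_i=\Big(\sum_{c\in S_i}p_ct_{ic}^*,\ \xi_i\Big),\qquad X_i=\Lambda x_i+\iota(u_i),$$

where the integer $\Lambda$ is fixed below. We run $T$ on $X=(X_1,\dots,X_n)$.

For the analysis, define

$$\Pi=\mathrm{id}-\iota\varphi,\qquad g=\Lambda\Pi+\iota\varphi,\qquad y_i=\iota\varphi(x_i),\qquad z_i=x_i-y_i+\iota(u_i).$$

The matrix $g$ is rational with positive determinant, and

$$X_i=g(z_i+\Lambda y_i).\tag{4}$$

Since $\varphi(x_i)=\sum_{c\in S_i}v_ct_{ic}$, the vectors $y_i$ and $z_i$ are integer. Their bit length $b$ is polynomial in $\nu$ and does not depend on $\Lambda$. We now show that $(z_i+\Lambda y_i)$ is likely to be a $(k,\alpha)$-contamination of a clean sample.

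*The outliers.* Let $I$ be the set of $i$ for which $S_i$ meets the support of $v$. Then $y_i=0$ for $i\notin I$, and every $y_i$ lies in the $k$-dimensional range of $\iota$. For large $\nu$,

$$\Pr[i\in I]\le\rho N^{\eta_0}\le8\ln(4n)\,d^{\delta/2}\,k/d\le\alpha/10 .$$

By Markov's inequality, $|I|\le\alpha n$ with probability at least $9/10$.

*General position.* Put $j_0=\lfloor d/2\rfloor+1$, so that $j_0\ge N$. The probability that some $j_0$ of the sets $S_i$ leave more than $K$ indices uncovered is at most

$$n^{j_0}\,2^N e^{-\rho Kj_0}\le2^{-j_0}.$$

Fix sets $S_i$ for which this does not happen.

The vector $z_i$ is a linear function of its own variables $t_{ic},\xi_i,u_i$. As these range over the reals, it ranges over the subspace

$$E_i=\big(\operatorname{span}\{p_c:c\in S_i\cup\{c_0\}\}\otimes\mathbb R^k\big)\oplus\mathbb R^{d-kD}.$$

Each $E_i$ has dimension at least $d/2$.

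Any $j_0$ of the $E_i$ span $\mathbb R^d$. To see this, let $\omega'$ be orthogonal to $p_{c_0}$ and to all $p_c$ with $c$ in one of the corresponding sets $S_i$. The vector $(\omega'^*p_c)_c\in\mathcal C$ has weight at most $K$, so it is a multiple of $v$ by Theorem 3. It vanishes at $c_0$, hence $\omega'=0$.

Thus any $j\le d$ of the $E_i$ span a space of dimension at least $j$. By Rado's theorem [17], this condition guarantees that any $d$ of them have linearly independent representatives. So the determinant of any $d$ of the $z_i$ is a non-zero polynomial in the variables.

The determinant expressing affine independence of $d+1$ of the $z_i$ is also a non-zero polynomial, as one sees by setting one of these vectors to zero. The $y_i$ with $i\in I$ range independently over the range of $\iota$, so any $k$ or fewer of them have a maximal minor that is a non-zero polynomial.

Altogether we have at most $3\cdot2^n$ non-zero polynomials of degree at most $d$. By the Schwartz–Zippel lemma [19], each vanishes at our random point with probability at most $d\,2^{-3n}$. Hence, with probability $9/10-o(1)$, the sample $(z_i)$ is clean and $(z_i+\Lambda y_i)$ is a $(k,\alpha)$-contamination of it. This holds over $\mathbb C$ as well as over $\mathbb R$.

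*Recovery.* Let $\Lambda\ge2^{b^C}$. By (2) and (4), with overall probability at least $1/2$,

$$\theta=T(X)=g\theta_0g^*\qquad\text{with}\qquad\operatorname{cond}\theta_0\le2^{b^C}.$$

Compute

$$\hat\varphi=(\iota^*\theta^{-1}\iota)^{-1}\iota^*\theta^{-1},$$

which does not depend on the scale of $\theta$. From $g^{-1}\iota=\iota$ and $g^{-1}=\iota\varphi+\Pi/\Lambda$ we get

$$\hat\varphi=\varphi+\Lambda^{-1}(\iota^*\theta_0^{-1}\iota)^{-1}\iota^*\theta_0^{-1}\Pi .$$

Since $\iota^*\iota=\|p_{c_0}\|^2\,\mathrm{id}$ and $\|p_{c_0}\|\ge1$, it follows that

$$\|\hat\varphi-\varphi\|\le2^{b^C}\|\Pi\|/\Lambda .$$

Let $e_1$ be the first unit vector of $\mathbb R^k$. Then $v_c$ is the first coordinate of $\varphi(p_ce_1^*,0)$. The numbers $b$, $\log\|\Pi\|$ and $\log\max_c\|p_c\|$ are bounded by a fixed polynomial in $\nu$. We can therefore choose $\Lambda\ge2^{b^C}$ in advance, with polynomially many digits, so that $\hat\varphi$ gives every $v_c$ with error less than $1/2$. Rounding yields $v$, and hence the solution of the quadratic system. □

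## 8. Attainable thresholds

**Proof of Theorem 1.** *Part 2.* Let $Y$ be as in (1), with $\alpha<k/d-k/n$. Let $Y^\infty$ consist of the $y_i$ for $i\in I$ and the $z_i$ for $i\notin I$.

A subspace of dimension $j$, with $0<j<d$, contains at most $2j$ vectors of $Y^\infty$ if $j<k$, and at most $j+\alpha n$ if $j\ge k$. Both bounds are smaller than $nj/d$.

Linearly independent integer vectors have Gram determinant at least 1. So there is a number $\sigma\ge2^{-b^{O(1)}}$ such that the normalized vectors of $Y^\infty$ within distance $2\sigma$ of a $j$-dimensional subspace span at most $j$ dimensions. For $\Lambda\ge2^{b^C}$ with $C$ large, it follows that at most $nj/d-1/d$ normalized vectors of $Y$ lie within distance $\sigma$ of such a subspace.

By [1, Theorems 1 and 3], the MLE $\theta$ of $Y$ exists, and the unit vectors $u_i=\theta^{-1/2}Y_i/\|\theta^{-1/2}Y_i\|$ have second moment matrix $\mathrm{id}/d$. We use only that

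$$\Big\|\frac1n\sum_iu_iu_i^*-\frac{\mathrm{id}}d\Big\|\le\frac1{2nd^2}.\tag{5}$$

Let $\tau_1\ge\dots\ge\tau_d$ be the eigenvalues of $\theta$, and let $F$ be the span of the first $j$ eigenvectors. If $Y_i/\|Y_i\|$ is farther than $\sigma$ from $F$, the projection of $u_i$ onto $F$ has squared norm at most $\tau_{j+1}/(\tau_j\sigma^2)$. Taking the trace over $F$ in (5) gives

$$\frac jd-\frac1{2nd}\le\frac jd-\frac1{nd}+\frac{\tau_{j+1}}{\tau_j\sigma^2}.$$

Hence $\operatorname{cond}\theta\le(2nd/\sigma^2)^{d-1}$.

Condition (5) is unchanged when $(Y,\theta)$ is replaced by $(gY,g\theta g^*)$. So every estimator satisfying it resists $(k,\alpha)$. For real samples in which no subspace exceeds its threshold, the algorithm of Diakonikolas, Tzamos and Kane [7] achieves any prescribed inverse polynomial accuracy in (5), in polynomial time and with high probability.

If $\lfloor\alpha n\rfloor>nk/d$, take $|I|=\lfloor\alpha n\rfloor$. Suppose that the MLE of $Y$ had bounded condition number as $\Lambda\to\infty$. After normalization, a limit point would solve the likelihood equation for $Y^\infty$. This contradicts [1, Theorems 1 and 3], because a $k$-dimensional subspace contains more than $nk/d$ vectors of $Y^\infty$.

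*Part 3.* We combine random subsampling (see [18]) with a comparison of quadratic forms, in the spirit of the projection estimators of [16].

Draw $\lceil2\cdot16^{\alpha(d+1)}\rceil$ independent uniform subsets of size $d+1$ from the sample $Y$. Discard those containing $d$ dependent vectors. In each remaining subset, rescale the vectors by non-zero scalars to $x_0,\dots,x_d$ with sum zero, and form the *candidate* $\sum_jx_jx_j^*$. It is unique up to a positive factor.

For candidates $\theta,\theta'$, put

$$R_i(\theta,\theta')=\operatorname{tr}(\theta\theta'^{-1})\,\frac{Y_i^*\theta^{-1}Y_i}{Y_i^*\theta'^{-1}Y_i},$$

and let $R(\theta,\theta')$ be the $(\lfloor n/2\rfloor+1)$th smallest of these numbers. Return the first candidate $\hat\theta$ that minimizes $\max_{\theta'}R(\hat\theta,\theta')$, or report failure if there is no candidate. This estimator is equivariant, depends only on the axes, and has the stated running time.

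Suppose that at most $\alpha n$ vectors of a clean sample have been replaced. Since $\alpha n/(n-d)\le\min(2\alpha,1/2)$, a subset avoids them with probability at least

$$\big(1-\alpha n/(n-d)\big)^{d+1}\ge16^{-\alpha(d+1)}.$$

So with probability at least $1-e^{-2}>2/3$, some candidate $\theta_0$ comes from unreplaced vectors. By Cramer's rule, $\operatorname{cond}\theta_0\le2^{b^{O(1)}}$.

For any candidate $\theta'$, let $u$ be a unit eigenvector for the largest eigenvalue of $\theta'^{-1}$. Then

$$R_i(\theta_0,\theta')\le d\,\operatorname{cond}(\theta_0)\,\|Y_i\|^2/|u^*Y_i|^2 .$$

Any $d$ unreplaced vectors have a non-zero integer determinant. Hence all but $d-1$ of the unreplaced vectors satisfy $|u^*Y_i|/\|Y_i\|\ge2^{-b^{O(1)}}$. This leaves at least $n-\alpha n-d+1\ge n/2+1$ indices.

Consequently there is a number $\Gamma\le2^{b^{O(1)}}$ with $R(\theta_0,\theta')\le\Gamma$ for all $\theta'$. By minimality, $R(\hat\theta,\theta_0)\le\Gamma$ as well. Two sets of more than $n/2$ indices intersect, so for some $i$,

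$$\Gamma^2\ge R_i(\hat\theta,\theta_0)\,R_i(\theta_0,\hat\theta)=\operatorname{tr}(\hat\theta\theta_0^{-1})\operatorname{tr}(\theta_0\hat\theta^{-1})\ge\frac{\operatorname{cond}\hat\theta}{\operatorname{cond}\theta_0}.$$

This proves (2). □
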